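# Optimal Labelings for Linear Coding of Ergodic Sources over Finite Rings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Huang and Skoglund gave a rate at which an irreducible Markov source can be compressed by labeling its letters with elements of a finite ring and applying a linear mapping. They left open whether non-field rings reach the entropy rate in general. We study this question for finite-alphabet sources that are jointly stationary ergodic or jointly irreducible Markov, and for rings at least as large as the alphabets.

Over finite principal ideal rings, which include every $\mathbb Z_m$, each point of the Slepian–Wolf region is achieved with one labeling per source, chosen according to the source law and the point. Other rings can fail: over a certain ring of order $8$, a uniform memoryless ternary source needs at least $2$ bits per letter under every labeling. However, every finite ring $\mathfrak R$ achieves the whole region if the encoder may switch among at most $\log_2|\mathfrak R|$ labelings within a block. In the worst case this number is optimal up to a constant factor. For prescribed labelings we determine the exact rate region, with a strong converse.

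## I. Introduction

The subject of this paper is the following compression problem, in which the arithmetic of the encoders is fixed in advance.

**Problem 1 (Linear Source Coding over Prescribed Rings).** For $t\in\mathcal S=\{1,\dots,s\}$, source $t$ emits letters $X_t^{(1)},X_t^{(2)},\dots$ from a finite set $\mathscr X_t$. A finite ring $\mathfrak R_t$ with $|\mathfrak R_t|\ge|\mathscr X_t|$ is given. A *labeling* is an injection $\mathscr X_t\to\mathfrak R_t$. A *linear encoder* is a mapping
$$
(x^{(1)},\dots,x^{(n)})\mapsto \mathbf A_t\big[\Phi_t^{(1)}(x^{(1)}),\dots,\Phi_t^{(n)}(x^{(n)})\big]^{\mathsf T},\qquad \mathbf A_t\in\mathfrak R_t^{k_t\times n},
$$
where the $\Phi_t^{(i)}$ are labelings. Its rate is $\frac{k_t}{n}\log|\mathfrak R_t|$. It *uses $L$ labelings* if at most $L$ of the $\Phi_t^{(i)}$ are distinct. The decoder sees the $s$ messages and finite-valued side information $W^{(1)},\dots,W^{(n)}$, which may be constant, and must recover all the sources. Which rates are achievable, and how many labelings are needed?

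Here $\mathbf R=[R_1,\dots,R_s]$ is *achievable* if, for every $\delta>0$, there are codes whose rates are at most $R_t+\delta$ for large $n$ and whose block error probability tends to $0$. Write $X=(X_1,\dots,X_s)$. Throughout, the process $\{(X^{(i)},W^{(i)})\}$ is assumed to be either

- **(a)** stationary and ergodic, or
- **(b)** an irreducible homogeneous Markov chain, with any initial distribution.

For unrestricted encoders, the limit is the region of Slepian and Wolf [2] and Cover [3],
$$
\mathcal R_{\rm SW}=\Big\{\mathbf R\ \Big|\ \sum_{t\in T}R_t\ge \bar H(X_T\mid X_{T^c},W),\ \ \emptyset\ne T\subseteq\mathcal S\Big\},
$$
where $\bar H$ denotes entropy rate.

Earlier work includes [4], [5], on linear codes over fields; [6]–[8], on Abelian group codes, whose rates are constrained by subgroups; and [9], [10], on memoryless sources over general rings. The rings listed as optimal for a memoryless source in [1, Corollary IV.5] are fields, rings with a unique proper nonzero left ideal of order $\sqrt{|\mathfrak R|}$, and products of these. This list contains neither $\mathbb Z_8$ nor $M_2(\mathbb F_2)$.

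The closest result is that of Huang and Skoglund [1, Theorems IV.1 and IV.2], whose typicality method is developed further in [11]. For one irreducible Markov source with invariant distribution $\pi$, and one labeling $\Phi$, they achieve every rate above
$$
r_\Phi=\max_{0\ne\mathfrak I\le_l\mathfrak R}\frac{\log|\mathfrak R|}{\log|\mathfrak I|}\min\Big\{H(\mathbf S_{\Phi,\mathfrak I}|\pi),\ \bar H(X)-\bar H(\Phi(X)+\mathfrak I)\Big\}.\tag{1}
$$
The maximum is over left ideals, and $\mathbf S_{\Phi,\mathfrak I}$ is recalled in Section II. For sources with memory, they show that (1) equals the entropy rate over fields and in examples over $\mathbb Z_4$. They conjecture that linear coding over non-field rings is optimal, and allow that (1) might be loose.

We prove the following.

1. Over principal ideal rings, every point of $\mathcal R_{\rm SW}$ is achievable with one labeling per source (Theorem IV.1). In particular, $\min_\Phi r_\Phi=\bar H(X)$ for these rings.
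2. Over arbitrary finite rings, every point of $\mathcal R_{\rm SW}$ is achievable with at most $\log|\mathfrak R_t|$ labelings at encoder $t$ (Theorem IV.1). This can improve on $\min_\Phi r_\Phi$ by an arbitrarily large factor.
3. For infinitely many rings, some source needs more than $0.42\log|\mathfrak R|$ labelings. The least order of a ring for which one labeling can fail is $8$ (Section VI).
4. For prescribed labelings the rate region is determined exactly (Theorem IV.2). The rate (1) is the true threshold, and its minimum is always attained by the second term (Corollary IV.5).

Thus the conjecture of [1] is true as a statement about the existence of optimal non-field rings, and false as a statement about all rings with one labeling.

The main external tools are an entropy inequality of Bristiel and Caputo [12] and the structure theorem for finite principal ideal rings [13]. The central steps are a connectivity argument that splits a letter into two balanced parts (Lemma III.4) and an argument that replaces the encoders of a working code one at a time (Lemma IV.3). Random permutations of an alphabet were used earlier, in polar coding, to avoid obstructions from subgroups [14].

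## II. Preliminaries

### A. Notation

Logarithms are to base $2$, and random variables take finitely many values. We write $U^n=(U^{(1)},\dots,U^{(n)})$, $[N]=\{1,\dots,N\}$, and $\mathbf 1$ for the all-one vector.

### B. Sources with Memory

For jointly stationary processes, $H(U^n|V^n)$ is subadditive in $n$. Hence
$$
\bar H(U|V):=\bar H(U,V)-\bar H(V)=\inf_n\tfrac1nH(U^n|V^n).\tag{2}
$$
A stationary ergodic process remains so after adjoining an independent i.i.d. process or applying a letterwise function.

In case (b), the law of the chain is at most $1/\min_x\pi(x)$ times its stationary law, which is ergodic. Events of vanishing stationary probability therefore have vanishing probability under every initial distribution. Entropy rates always refer to the stationary law.

For a set $A$ of states, the *stochastic complement* $\mathbf S_A(a,b)$, with $a,b\in A$, is the probability that the chain started at $a$ next visits $A$ at $b$. In (1),
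$$
H(\mathbf S_{\Phi,\mathfrak I}|\pi)=\sum_A\sum_{a\in A}\pi(a)H\big(\mathbf S_A(a,\cdot)\big),
$$
where $A$ runs over the nonempty preimages under $\Phi$ of the cosets of $\mathfrak I$.

### C. Rings and Ideals

Rings are finite, have an identity $1\ne0$, and need not be commutative. For a left ideal $\mathfrak I\le_l\mathfrak R$, put
$$
\beta(\mathfrak I)=\log|\mathfrak I|/\log|\mathfrak R|.
$$
The *length* $\ell(\mathfrak R)$ is the largest number of strict inclusions in a chain of left ideals. Each strict inclusion at least doubles the order, so $\ell(\mathfrak R)\le\log|\mathfrak R|$.

A *principal ideal ring* is a ring whose one-sided ideals are all principal. A *chain ring* is a local principal ideal ring, such as a field, $\mathbb Z_{p^e}$ or a Galois ring.

**Theorem II.1** (see [13], [15]). *Every finite principal ideal ring is a direct product of matrix rings $M_r(\mathfrak C)$ over chain rings. If a chain ring $\mathfrak C$ has residue field $\mathbb F_q$, there are $\theta\in\mathfrak C$ and $e\ge1$ such that its maximal ideal is $\mathfrak C\theta=\theta\mathfrak C$ and $|\mathfrak C\theta^j|=q^{e-j}$ for $0\le j\le e$.*

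### D. Entropy Given a Partition

**Lemma II.2.** *Let $Z$ take values in a finite Abelian group, and put $c(G)=H(Z\mid Z+G,W)$ for subgroups $G$. Then*
$$
c(G)+c(G')\le c(G+G')+c(G\cap G').
$$

*Proof.* We have $c(G)=H(Z|W)-H(Z+G|W)$. The pair $(Z+G,Z+G')$ is equivalent to $Z+(G\cap G')$, and each of its members determines $Z+G+G'$. So the claim is $I(Z+G;Z+G'\mid Z+G+G',W)\ge0$. ∎

**Theorem II.3** ([12, Theorem 1.1], with $f=Np$). *For a distribution $p$ on $N$ points and $2\le m\le N$,*
$$
\sum_{|B|=m}p(B)\big[\log m-H(p(\cdot|B))\big]\ge\binom{N-1}{m-1}\frac{\log m}{\log N}\big[\log N-H(p)\big].
$$

**Corollary II.4.** *Partition a set of size $N=|\mathscr X|\ge2$ into blocks of size $m$. Let $\Phi$ be a uniformly random bijection from $\mathscr X$ to this set, independent of $(X,W)$, and let $Y$ be the block containing $\Phi(X)$. Then*
$$
H(X\mid Y,\Phi,W)\le\frac{\log m}{\log N}H(X|W).
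$$

*Proof.* The case $m=1$ is trivial. Otherwise condition on a value of $W$, and let $p$ be the resulting law of $X$. Each $m$-subset of $\mathscr X$ is the preimage of a block with probability $\binom{N-1}{m-1}^{-1}$. Hence
$$
H(X|Y,\Phi)=\binom{N-1}{m-1}^{-1}\sum_{|B|=m}p(B)H(p(\cdot|B)).
$$
Apply Theorem II.3, noting that $\sum_Bp(B)=\binom{N-1}{m-1}$, and average over $W$. ∎

## III. Balanced Labelings

In this section $(X,W)$ is an arbitrary pair with $X\in\mathscr X$ and $|\mathscr X|\le|\mathfrak R|$.

**Definition III.1.** A random labeling $\Phi:\mathscr X\to\mathfrak R$, independent of $(X,W)$, is *balanced* for $(X,W)$ if
$$
H(X\mid\Phi(X)+\mathfrak I,\Phi,W)\le\beta(\mathfrak I)H(X|W)\qquad\text{for all }\mathfrak I\le_l\mathfrak R.
$$
Let $\kappa(\mathfrak R)$ be the least $L$ such that every such pair has a balanced labeling taking at most $L$ values.

Thus $\kappa(\mathfrak R)=1$ means that a deterministic balanced labeling always exists. When bounding $\kappa$, we add letters of probability zero and assume $|\mathscr X|=|\mathfrak R|$.

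**Proposition III.2.** *Every finite ring satisfies $\kappa(\mathfrak R)\le\ell(\mathfrak R)$.*

*Proof.* We use the uncrossing method of submodular optimization (cf. [16]). For a bijection $\Phi$, put
$$
f_\Phi(\mathfrak I)=H(X\mid\Phi(X)+\mathfrak I,W)-\beta(\mathfrak I)H(X|W).
$$
Then $f_\Phi(0)=f_\Phi(\mathfrak R)=0$. Since $|\mathfrak I||\mathfrak I'|=|\mathfrak I+\mathfrak I'||\mathfrak I\cap\mathfrak I'|$, Lemma II.2 gives
$$
f_\Phi(\mathfrak I)+f_\Phi(\mathfrak I')\le f_\Phi(\mathfrak I+\mathfrak I')+f_\Phi(\mathfrak I\cap\mathfrak I').\tag{3}
$$
For a real vector $\lambda$ indexed by bijections, put $f_\lambda=\sum_\Phi\lambda_\Phi f_\Phi$. The probability vectors with $f_\lambda\le0$ form a polytope. It contains the uniform vector by Corollary II.4. Let $\lambda$ be a vertex, with support $\Sigma$, and let $\mathcal L=\{\mathfrak I\mid f_\lambda(\mathfrak I)=0\}$.

Take $\mathfrak I,\mathfrak I'\in\mathcal L$ and average (3) over $\lambda$. The left side is zero, and both terms on the right are nonpositive. So $\mathcal L$ is closed under sums and intersections, and (3) is an equality on $\mathcal L$ for every $\Phi\in\Sigma$.

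Choose a maximal chain $0=\mathfrak K_0\subsetneq\dots\subsetneq\mathfrak K_m=\mathfrak R$ in $\mathcal L$, and suppose that $|\Sigma|>m$. Then some $\gamma\ne0$ supported on $\Sigma$ solves the $m$ equations
$$
\sum_\Phi\gamma_\Phi=0,\qquad f_\gamma(\mathfrak K_j)=0\quad(0<j<m).
$$
For $\mathfrak I\in\mathcal L$ and $1\le j\le m$, equality in (3) gives
$$
f_\gamma(\mathfrak I\cap\mathfrak K_j)-f_\gamma(\mathfrak I\cap\mathfrak K_{j-1})=f_\gamma\big((\mathfrak I\cap\mathfrak K_j)+\mathfrak K_{j-1}\big)-f_\gamma(\mathfrak K_{j-1}).
$$
By maximality, $(\mathfrak I\cap\mathfrak K_j)+\mathfrak K_{j-1}$ is $\mathfrak K_{j-1}$ or $\mathfrak K_j$, so the right side vanishes. Summing over $j$ yields $f_\gamma(\mathfrak I)=0$.

The constraints outside $\mathcal L$ are strict, so both $\lambda\pm\epsilon\gamma$ lie in the polytope for small $\epsilon>0$. This is impossible at a vertex. Hence $|\Sigma|\le m\le\ell(\mathfrak R)$. ∎

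**Proposition III.3.** *If $\mathfrak C$ is a chain ring and $r\ge1$, then $\kappa(M_r(\mathfrak C))=1$.*

*Proof.* See the Appendix. ∎

The next lemma will let us pass to direct products, whose factors may have unrelated orders.

**Lemma III.4.** *Let $|\mathscr X|=N_1N_2$ with $N_1,N_2\ge2$, and put $\alpha_t=\log N_t/\log(N_1N_2)$. There is a bijection $\sigma:\mathscr X\to[N_1]\times[N_2]$ such that $(X_1,X_2)=\sigma(X)$ satisfies*
$$
H(X_1|X_2,W)\le\alpha_1H(X|W),\qquad H(X_2|X_1,W)\le\alpha_2H(X|W).
$$

*Proof.* The two left sides add up to at most $H(X|W)$, so no $\sigma$ violates both inequalities. Suppose that every $\sigma$ violates exactly one.

Exchange the images of two letters that have the same first coordinate. This preserves $X_1$, and therefore preserves $H(X_2|X_1,W)=H(X|X_1,W)$. So it does not change which inequality is violated. The same is true for two letters with the same second coordinate.

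Transpositions within rows and columns generate all permutations of the grid, because they are the edges of a connected graph. Hence all bijections violate the same inequality. But each inequality holds on average over $\sigma$ by Corollary II.4, a contradiction. ∎

Side information also lets Definition III.1 handle memory.

**Lemma III.5.** *Let $(X^n,U)$ have any distribution, with $X^n\in\mathscr X^n$. There is a law $\lambda$ on at most $\kappa(\mathfrak R)$ labelings with the following property. If $\Phi^{(1)},\dots,\Phi^{(n)}$ are i.i.d. with law $\lambda$ and independent of $(X^n,U)$, and $Z^{(i)}=\Phi^{(i)}(X^{(i)})$, then*
$$
H(X^n\mid Z^n+\mathfrak I^n,\Phi^n,U)\le\beta(\mathfrak I)H(X^n|U)\qquad\text{for all }\mathfrak I\le_l\mathfrak R.
$$

Here and below, $\mathfrak I^n$ is a Cartesian power.

*Proof.* Let $J$ be uniform on $[n]$ and independent of $(X^n,U)$. Take $\lambda$ balanced for the letter $X^{(J)}$ with side information $(J,X^{J-1},U)$. By the chain rule and the choice of $\lambda$, the left side is at most
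$$
\sum_iH(X^{(i)}\mid Z^{(i)}+\mathfrak I,\Phi^{(i)},X^{i-1},U)\le\beta(\mathfrak I)\sum_iH(X^{(i)}\mid X^{i-1},U).
$$
The last sum is $H(X^n|U)$. ∎

## IV. Coding Theorems for Sources with Memory

**Theorem IV.1.** *In Problem 1, assume (a) or (b), and let $\mathbf R\in\mathcal R_{\rm SW}$.*

1. *If every $\mathfrak R_t$ is a principal ideal ring, there are labelings $\Phi_1,\dots,\Phi_s$ such that $\mathbf R$ is achievable with encoder $t$ using $\Phi_t$ at every position. These labelings depend only on the rings, the source law and $\mathbf R$.*
2. *For arbitrary finite rings, $\mathbf R$ is achievable with encoder $t$ using $\ell(\mathfrak R_t)\le\log|\mathfrak R_t|$ labelings.*

The proof needs the exact region for given labelings. Let $\Lambda=(\lambda_1,\dots,\lambda_s)$, where $\lambda_t$ is a law on labelings $\mathscr X_t\to\mathfrak R_t$. In a *$\Lambda$-code* the matrices are deterministic. The labelings $\Phi_t^{(i)}\sim\lambda_t$ are drawn independently of each other and of $(X,W)$, and are known to the decoder. Fixing the best draw gives a code as in Problem 1, with no larger error probability. Point masses $\lambda_t$ correspond to fixed labelings.

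Put $Z_t^{(i)}=\Phi_t^{(i)}(X_t^{(i)})$, $Z=(Z_1,\dots,Z_s)$ and $V=(W,\Phi_1,\dots,\Phi_s)$. For $\mathfrak I=\prod_t\mathfrak I_t$ with $\mathfrak I_t\le_l\mathfrak R_t$, define $c_\Lambda(\mathfrak I)=\bar H(X\mid Z+\mathfrak I,V)$, and let
$$
\mathcal R_\Lambda=\Big\{\mathbf R\in[0,\infty)^s\ \Big|\ \sum_t\beta(\mathfrak I_t)R_t\ge c_\Lambda(\mathfrak I)\text{ for all }\mathfrak I\Big\}.
$$

**Theorem IV.2.** *Assume (a) or (b). Every point of $\mathcal R_\Lambda$ is achievable with $\Lambda$-codes. If $\mathbf R\notin\mathcal R_\Lambda$, every sequence of $\Lambda$-codes with rates at most $R_t+o(1)$ has error probability tending to $1$.*

*Remark 1.* The direct part follows the random matrix argument of [1], [10]. The converse restricts the code to cosets, an idea used for group codes in [6].

*Proof of Theorem IV.2.* By Section II-B we may work under the stationary law. For $(\mathbf z,\mathbf v)$ of positive probability, let
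$$
p_{\mathfrak I}(\mathbf z|\mathbf v)=\Pr\{Z^n=\mathbf z\mid Z^n\in\mathbf z+\mathfrak I^n,\ V^n=\mathbf v\}.
$$
Given $\eta>0$, let $\mathcal T(\mathbf v)$ consist of those $\mathbf z$ for which
$$
\big|-\tfrac1n\log p_{\mathfrak I}(\mathbf z|\mathbf v)-c_\Lambda(\mathfrak I)\big|\le\eta\qquad\text{for all }\mathfrak I.
$$
Given $V$, the letters $X$ and $Z$ determine each other. The Shannon–McMillan theorem for $(Z,V)$ and $(Z+\mathfrak I,V)$ therefore gives $\Pr\{Z^n\in\mathcal T(V^n)\}\to1$. Each coset of $\mathfrak I^n$ contains at most $2^{n(c_\Lambda(\mathfrak I)+\eta)}$ members of $\mathcal T(\mathbf v)$.

*1) Encoding.* Let $\mathbf R\in\mathcal R_\Lambda$ and $\delta>0$. Put $k_t=\lceil n(R_t+\delta/2)/\log|\mathfrak R_t|\rceil$, and choose all matrix entries independently and uniformly. Let $\beta_0$ be the least positive value of any $\beta(\mathfrak I_t)$, and take $\eta=\beta_0\delta/4$. For $\mathfrak I\ne0$,
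$$
\sum_tk_t\log|\mathfrak I_t|\ge n\big(c_\Lambda(\mathfrak I)+2\eta\big).\tag{4}
$$

*2) Decoding.* The decoder looks for a unique member of $\mathcal T(V^n)$ consistent with the messages, and inverts the labelings.

*3) Error probability.* Suppose the entries of $\mathbf d_t\in\mathfrak R_t^n$ generate the left ideal $\mathfrak I_t$. Multiplying a row vector by $\mathbf d_t$ is an additive homomorphism onto $\mathfrak I_t$, so $\Pr\{\mathbf A_t\mathbf d_t=0\}=|\mathfrak I_t|^{-k_t}$. Group the wrong candidates by the ideals generated by their differences from $Z^n$. The average error probability is at most
$$
o(1)+\sum_{\mathfrak I\ne0}2^{n(c_\Lambda(\mathfrak I)+\eta)}\prod_t|\mathfrak I_t|^{-k_t},
$$
which tends to $0$ by (4). Some deterministic matrices do at least as well.

*4) Converse.* If $\mathbf R\notin\mathcal R_\Lambda$, choose $\mathfrak I$ and $\eta>0$ with $\sum_t\beta(\mathfrak I_t)R_t\le c_\Lambda(\mathfrak I)-3\eta$. Condition on $V^n$ and on the coset $Z^n+\mathfrak I^n$. Since $\mathbf A_t\mathfrak I_t^n\subseteq\mathfrak I_t^{k_t}$, the messages take at most
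$$
\prod_t|\mathfrak I_t|^{k_t}\le2^{n(c_\Lambda(\mathfrak I)-2\eta)}
$$
values on this coset for large $n$. At most that many of its members are decoded correctly. Each member lying in $\mathcal T(V^n)$ has conditional probability at most $2^{-n(c_\Lambda(\mathfrak I)-\eta)}$. So the probability of correct decoding is at most $o(1)+2^{-n\eta}$. ∎

**Lemma IV.3.** *Let $\mathbf R\in\mathcal R_{\rm SW}$. For every $\delta>0$ there is $\Lambda$ with $|\operatorname{supp}\lambda_t|\le\kappa(\mathfrak R_t)$ for all $t$ and $\mathbf R+\delta\mathbf 1\in\mathcal R_\Lambda$. If every $\kappa(\mathfrak R_t)=1$, then $\mathbf R\in\mathcal R_\Lambda$ for some tuple $\Lambda$ of point masses.*

*Proof.* Work under the stationary law. We first show that one ring can be replaced at an arbitrarily small cost.

*Claim.* Let $\mathbf R\in\mathcal R_\Lambda$ for some rings and some $\Lambda$. Let $\delta>0$, and let $\mathfrak R'$ be a ring with $|\mathfrak R'|\ge|\mathscr X_1|$. There is a law $\lambda'$ on at most $\kappa(\mathfrak R')$ labelings $\mathscr X_1\to\mathfrak R'$ such that $\mathbf R+\delta\mathbf 1\in\mathcal R_{\Lambda'}$, where $\Lambda'=(\lambda',\lambda_2,\dots,\lambda_s)$.

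By Theorem IV.2 there are $\Lambda$-codes with rates at most $R_t+\delta/2$ and vanishing error. Let $M_t=\mathbf A_tZ_t^n$ be their messages, and put
$$
U=\big(W^n,(\Phi_t^n,M_t)_{t\ge2}\big).
$$
Fano's inequality gives $H(X^n|M_1,\Phi_1^n,U)\le n\epsilon_n$ with $\epsilon_n\to0$. Now $\Phi_1^n$ is independent of $(X^n,U)$, and $M_1$ is a function of $(X_1^n,\Phi_1^n)$. Therefore
$$
H(X_1^n|U)\le n(R_1+\delta/2+\epsilon_n),\qquad H(X^n|X_1^n,U)\le n\epsilon_n.\tag{5}
$$
Let $\beta_0$ be the least positive value of $\beta$ for the rings $\mathfrak R',\mathfrak R_2,\dots,\mathfrak R_s$. Fix a large $n$ with $2\epsilon_n\le\beta_0\delta/2$.

Apply Lemma III.5 to $(X_1^n,U)$ and $\mathfrak R'$ to obtain $\lambda'$. Draw the new labelings of source $1$ independently of everything else, keep the other labelings, and call the resulting processes $Z'$ and $V'$. For a product $\mathfrak I$ of left ideals of the new rings, let $C=(Z'^n+\mathfrak I^n,V'^n)$.

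Given $C$, each $M_t$ with $t\ge2$ lies in a known coset of $\mathfrak I_t^{k_t}$, and the rest of $U$ is known. Hence $H(U|C)\le\sum_{t\ge2}k_t\log|\mathfrak I_t|$. By the choice of $\lambda'$, we also have $H(X_1^n|U,C)\le\beta(\mathfrak I_1)H(X_1^n|U)$. With (2) and (5), this gives
$$
\begin{aligned}
n\,c_{\Lambda'}(\mathfrak I)\le H(X^n|C)&\le H(U|C)+H(X_1^n|U,C)+H(X^n|X_1^n,U)\\
&\le n\sum_t\beta(\mathfrak I_t)(R_t+\delta/2)+2n\epsilon_n.
\end{aligned}
$$
For $\mathfrak I\ne0$ the last line is at most $n\sum_t\beta(\mathfrak I_t)(R_t+\delta)$. Also $c_{\Lambda'}(0)=0$. This proves the claim, which applies equally to any other source.

Now start with sufficiently large fields and any fixed labelings. A field has only two ideals, so the corresponding region is $\mathcal R_{\rm SW}$. Replace the fields by $\mathfrak R_1,\dots,\mathfrak R_s$ in turn, using the claim with $\delta/s$ each time. This proves the first assertion.

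If every $\kappa(\mathfrak R_t)=1$, there are only finitely many candidates for $\Lambda$. One of them works for arbitrarily small $\delta$, and its region is closed. ∎

We now use this coding statement to prove a single-letter one.

**Lemma IV.4.** *If $\kappa(\mathfrak R_1)=\kappa(\mathfrak R_2)=1$, then $\kappa(\mathfrak R_1\times\mathfrak R_2)=1$.*

*Proof.* Let $\mathfrak R=\mathfrak R_1\times\mathfrak R_2$, and take a pair $(X,W)$ with $|\mathscr X|=|\mathfrak R|$. Put $R_t=H(X|W)\log|\mathfrak R_t|/\log|\mathfrak R|$. Split $X$ into $(X_1,X_2)$ by Lemma III.4, with $N_t=|\mathfrak R_t|$. Since $R_1+R_2=H(X|W)$, the point $[R_1,R_2]$ lies in $\mathcal R_{\rm SW}$ for i.i.d. copies of $(X_1,X_2,W)$.

Lemma IV.3 gives labelings $\Phi_1,\Phi_2$ such that, for all $\mathfrak I_1$ and $\mathfrak I_2$,
$$
\begin{aligned}
H\big(X\mid\Phi_1(X_1)+\mathfrak I_1,\Phi_2(X_2)+\mathfrak I_2,W\big)&\le\beta(\mathfrak I_1)R_1+\beta(\mathfrak I_2)R_2\\
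&=\frac{\log|\mathfrak I_1\times\mathfrak I_2|}{\log|\mathfrak R|}H(X|W).
\end{aligned}
$$
Every left ideal of $\mathfrak R$ has the form $\mathfrak I_1\times\mathfrak I_2$. So $X\mapsto(\Phi_1(X_1),\Phi_2(X_2))$ is balanced. ∎

*Proof of Theorem IV.1.* Theorem II.1, Proposition III.3 and Lemma IV.4 show that $\kappa=1$ for every principal ideal ring. Proposition III.2 gives $\kappa\le\ell$ for every ring. In each case apply Lemma IV.3 and then Theorem IV.2. For part 2, finally fix the best draw of the labelings. ∎

**Corollary IV.5.** *Consider one irreducible Markov source without side information, and a ring with $|\mathfrak R|\ge|\mathscr X|$. For every labeling $\Phi$, the number in (1) satisfies*
$$
r_\Phi=\max_{0\ne\mathfrak I\le_l\mathfrak R}\frac{\bar H(X\mid\Phi(X)+\mathfrak I)}{\beta(\mathfrak I)},
$$
*and it is the least rate achievable with $\Phi$. If $\mathfrak R$ is a principal ideal ring, then $\min_\Phi r_\Phi=\bar H(X)$.*

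*Proof.* Put $Y=\Phi(X)+\mathfrak I$. The second term of the minimum in (1) is $\bar H(X|Y)$. By Theorems IV.1 and IV.2, it suffices to show that $\bar H(X|Y)\le H(\mathbf S_{\Phi,\mathfrak I}|\pi)$.

Extend the stationary chain to all integer times. Let $B^{(i)}$ be its state at the last time $j<i$ with $Y^{(j)}=Y^{(i)}$. For $a,b$ in the same class $A$, summing over $i-j$ gives
$$
\Pr\{B^{(i)}=a,X^{(i)}=b\}=\pi(a)\mathbf S_A(a,b).
$$
Thus $H(X^{(i)}|B^{(i)})=H(\mathbf S_{\Phi,\mathfrak I}|\pi)$.

The pair $(X^{i-1},Y^{(i)})$ determines $B^{(i)}$ unless $j\le0$, an event whose probability vanishes as $i\to\infty$. By Fano's inequality,
$$
H(X^{(i)}\mid X^{i-1},Y^{(i)})\le H(\mathbf S_{\Phi,\mathfrak I}|\pi)+o(1).
$$
Finally, $H(X^n|Y^n)$ is at most the sum of these left sides over $i\le n$. ∎

## V. Source Coding for Computing Functions

Let $g(x_1,\dots,x_s)=g_0\big(\sum_tf_t(x_t)\big)$, where $f_t:\mathscr X_t\to\mathfrak R$, and put $Z^{(i)}=\sum_tf_t(X_t^{(i)})$. Theorem V.2 of [1] applies the Körner–Marton construction [17] when $Z$ is irreducible Markov. Theorem IV.2 gives the exact threshold of that construction.

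**Corollary V.1.** *Assume that $Z$ satisfies (a) or (b), and let*
$$
R_0=\max_{0\ne\mathfrak I\le_l\mathfrak R}\bar H(Z\mid Z+\mathfrak I)/\beta(\mathfrak I).
$$
*Then $g$ can be computed with vanishing block error at any common rate above $R_0$. At any fixed rate below $R_0$, recovering $Z^n$ from $\mathbf AZ^n$ fails with probability tending to $1$, for every choice of matrices $\mathbf A$.*

*Proof.* Apply Theorem IV.2 to $Z$ with the identity labeling. Encoder $t$ applies $f_t$ letterwise and then the common matrix $\mathbf A$. The messages add up to $\mathbf AZ^n$, from which the decoder recovers $Z^n$ and applies $g_0$. The second assertion is the converse in that theorem. ∎

*Remark 2.* For jointly stationary ergodic sources, the hypothesis holds for every such presentation of $g$. Theorem IV.1 does not lower $R_0$, because a relabeling need not preserve sums.

## VI. One Labeling versus Several

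For $d\ge2$, let
$$
\mathfrak Q_d=\mathbb F_2[x_1,\dots,x_{d-1}]/(x_1,\dots,x_{d-1})^2.
$$
Its maximal ideal $\mathfrak M$ has index $2$, and every subspace of $\mathfrak M$ is an ideal. The ring has order $2^d$ and length $d$.

**Proposition VI.1.** *Let the source be i.i.d. and uniform on three letters, without side information. If a linear encoder over $\mathfrak Q_d$ uses $L$ labelings and admits error probability $\epsilon$, then its $k\times n$ matrix satisfies*
$$
\frac kn\log|\mathfrak Q_d|\ \ge\ \frac1n\log|\mathbf A\mathfrak Q_d^n|\ \ge\ d\Big(\frac2{3L}-\epsilon\log3-\frac1n\Big).
$$
*In particular, achieving the entropy $\log3$ requires $L\ge\frac{2d}{3\log3}>0.42\,d$.*

*Proof.* Some labeling occurs in at least $n/L$ positions. Two of its three labels agree modulo $\mathfrak M$. Let $v\in\mathfrak M\setminus\{0\}$ be their difference, and put $\mathfrak I=\{0,v\}$. At each of these positions, the letter has conditional entropy $2/3$ given the coset of its label. By independence, the labeled sequence $Z^n$ satisfies
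$$
H(X^n\mid Z^n+\mathfrak I^n)\ge\frac{2n}{3L}.
$$
Let $\rho$ be the rank of $\mathbf A$ modulo $\mathfrak M$. Since $\mathfrak Mv=0$, we have $|\mathbf A\mathfrak I^n|=2^\rho$. Fano's inequality gives
$$
\frac{2n}{3L}\le H(\mathbf AZ^n\mid Z^n+\mathfrak I^n)+H(X^n\mid\mathbf AZ^n)\le\rho+1+\epsilon n\log3.
$$
Some $\rho\times\rho$ submatrix of $\mathbf A$ has a unit determinant, so $|\mathbf A\mathfrak Q_d^n|\ge2^{d\rho}$. Combining the two bounds proves the claim. ∎

For this source, every single labeling needs rate at least $2d/3$, even if rate is measured by the size of the image of $\mathbf A$. Theorem IV.1 achieves $\log3$ over the same ring, with a number of labelings within a factor $2.4$ of the least possible.

**Example VI.2.** Over $\mathfrak Q_3$, which has order $8$, every single labeling of this source needs at least $2$ bits per letter. Instead use the labelings $(0,x_1,1)$ and $(0,x_2,1)$, each with probability $1/2$:

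| $\mathfrak I$ | $\{0,x_1\}$ | $\{0,x_2\}$ | $\{0,x_1+x_2\}$ | $\mathfrak M$ | $\mathfrak Q_3$ |
|---|---|---|---|---|---|
| $c_\Lambda(\mathfrak I)$ | $1/3$ | $1/3$ | $0$ | $2/3$ | $\log3$ |
| $\beta(\mathfrak I)$ | $1/3$ | $1/3$ | $1/3$ | $2/3$ | $1$ |

By Theorem IV.2, the rate $\log3$ is achievable. Time sharing between two separate single-labeling codes would still need $2$ bits.

*Remark 3.* In a ring of order less than $8$, every proper nonzero one-sided ideal has prime order and is therefore principal. So $8$ is the least order at which one labeling can fail. The failure also occurs with full support. For memoryless sources on eight letters, both the entropy and the best single-labeling threshold are continuous in the law, so the gap survives a small perturbation.

## VII. Conclusions

For stationary ergodic or irreducible Markov sources, linear coding over principal ideal rings at least as large as the alphabets loses no rate once the letters are suitably labeled. For general finite rings the same holds with at most $\ell(\mathfrak R)$ labelings, and a constant fraction of that number can be necessary.

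We have not classified all rings with $\kappa(\mathfrak R)=1$. The proofs also give no efficient method for finding a balanced labeling of a large alphabet.

## Appendix: Proof of Proposition III.3

### A. Matrices over a Field

This part combines a Harder–Narasimhan type filtration [18] with the nested rank-metric codes of Delsarte and Gabidulin [19], [20].

Let $E=\mathbb F_{q^r}$, and identify $\mathfrak R=M_r(\mathbb F_q)$ with the ring of $\mathbb F_q$-linear maps $E\to E$. Each such map is uniquely of the form $u\mapsto\sum_{j=0}^{r-1}a_ju^{q^j}$ with $a_j\in E$. Thus $\mathfrak R$ is an $r$-dimensional left vector space over $E$, and its left ideals are subspaces. Below, $\dim$ means dimension over $E$. Let $F_k$ be the $k$-dimensional subspace on which $a_j=0$ for $j\ge k$.

Every left ideal has the form $\mathfrak I=\{f\mid f(K)=0\}$ for an $\mathbb F_q$-subspace $K\subseteq E$. If $|K|=q^m$, then $\beta(\mathfrak I)=1-m/r$. A nonzero member of $F_m$ has degree less than $q^m$ and cannot vanish on $K$. So $\mathfrak I\cap F_m=0$, and for $0\le k\le r$,
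$$
\dim(\mathfrak I\cap F_k)\le\max\{0,k-m\}\le\beta(\mathfrak I)k.\tag{6}
$$

Identify $\mathscr X$ with $E^r$ in any way, and put $c(G)=H(X\mid X+G,W)$ for subspaces $G$. Starting from $G_0=0$, choose $G_i\supsetneq G_{i-1}$ to maximize
$$
\nu_i=\frac{c(G_i)-c(G_{i-1})}{\dim G_i-\dim G_{i-1}},
$$
until $G_b=E^r$. Since $G_{i+1}$ was a candidate at step $i$, we have $\nu_i\ge\nu_{i+1}$. Since $c$ is increasing, $\nu_b\ge0$. Put $\nu_{b+1}=0$.

For any subspace $G$, Lemma II.2 and the choice of $G_i$ give
$$
\begin{aligned}
c(G\cap G_i)-c(G\cap G_{i-1})&\le c\big((G\cap G_i)+G_{i-1}\big)-c(G_{i-1})\\
&\le\nu_i\big[\dim(G\cap G_i)-\dim(G\cap G_{i-1})\big].
\end{aligned}
$$
Summation by parts yields
$$
c(G)\le\sum_{i=1}^b(\nu_i-\nu_{i+1})\dim(G\cap G_i).\tag{7}
$$
Choose an $E$-linear bijection $\Phi:E^r\to\mathfrak R$ with $\Phi(G_i)=F_{\dim G_i}$ for all $i$. Apply (7) to $G=\Phi^{-1}(\mathfrak I)$ and use (6):
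$$
H(X\mid\Phi(X)+\mathfrak I,W)\le\beta(\mathfrak I)\sum_i(\nu_i-\nu_{i+1})\dim G_i=\beta(\mathfrak I)H(X|W).
$$
So $\Phi$ is balanced.

### B. Matrices over a Chain Ring

Let $\mathfrak R=M_r(\mathfrak C)$, with $\theta,e,q$ as in Theorem II.1. Put $\mathfrak J_j=\mathfrak R\theta^j=\theta^j\mathfrak R$ and $\bar{\mathfrak R}=\mathfrak R/\mathfrak J_1=M_r(\mathbb F_q)$. For $0\le j<e$, right multiplication by $\theta^j$ induces a map of left modules
$$
\bar{\mathfrak R}\to\mathfrak J_j/\mathfrak J_{j+1}.\tag{8}
$$
It is onto, and both sides have order $q^{r^2}$, so it is an isomorphism.

For $\mathfrak I\le_l\mathfrak R$, let $\mathfrak I_j\le_l\bar{\mathfrak R}$ correspond under (8) to the image of $\mathfrak I\cap\mathfrak J_j$. Then $|\mathfrak I|=\prod_j|\mathfrak I_j|$. For $j<e-1$, left multiplication by $\theta$ induces a surjection, hence a bijection, from $\mathfrak J_j/\mathfrak J_{j+1}$ to $\mathfrak J_{j+1}/\mathfrak J_{j+2}$. Since $\theta\mathfrak I\subseteq\mathfrak I$, it follows that $|\mathfrak I_j|\le|\mathfrak I_{j+1}|$. With $\beta(\mathfrak I_j)$ computed in $\bar{\mathfrak R}$, we therefore have
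$$
\beta(\mathfrak I_0)\le\dots\le\beta(\mathfrak I_{e-1}),\qquad\frac1e\sum_j\beta(\mathfrak I_j)=\beta(\mathfrak I).\tag{9}
$$

Represent $X$ bijectively by $e$ digits, each from an alphabet of size $|\bar{\mathfrak R}|$. Order them greedily: among the remaining digits, let $D_j$ maximize $h_j=H(D_j\mid D_{<j},W)$, where $D_{<j}=(D_0,\dots,D_{j-1})$. Then
$$
h_{j+1}\le H(D_{j+1}\mid D_{<j},W)\le h_j,\qquad\sum_jh_j=H(X|W).\tag{10}
$$
By Part A, there is a deterministic labeling $\Phi_j$ of $D_j$ into $\bar{\mathfrak R}$ that is balanced for the side information $(D_{<j},W)$. Choose coset representatives $\tau:\bar{\mathfrak R}\to\mathfrak R$, and define
$$
\Phi(X)=\sum_{j=0}^{e-1}\tau\big(\Phi_j(D_j)\big)\theta^j.
$$
This is a bijection by (8).

Suppose two letters have the same digits before position $j$, and their labels differ by an element of $\mathfrak I$. That difference lies in $\mathfrak I\cap\mathfrak J_j$. Reducing modulo $\mathfrak J_{j+1}$ shows that their values of $\Phi_j(D_j)$ differ by an element of $\mathfrak I_j$. Thus $(\Phi(X)+\mathfrak I,D_{<j})$ determines $\Phi_j(D_j)+\mathfrak I_j$. By the chain rule,
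$$
\begin{aligned}
H(X\mid\Phi(X)+\mathfrak I,W)&\le\sum_jH\big(D_j\mid\Phi_j(D_j)+\mathfrak I_j,D_{<j},W\big)\\
&\le\sum_j\beta(\mathfrak I_j)h_j\le\beta(\mathfrak I)H(X|W).
\end{aligned}
$$
The last step is Chebyshev's sum inequality for the oppositely ordered sequences in (9) and (10). Hence $\Phi$ is balanced. ∎

## References

[1] S. Huang and M. Skoglund, "Coding for computing irreducible Markovian functions of sources with memory," arXiv:1305.5960, 2013.

[2] D. Slepian and J. K. Wolf, "Noiseless coding of correlated information sources," *IEEE Trans. Inf. Theory*, vol. 19, 1973.

[3] T. M. Cover, "A proof of the data compression theorem of Slepian and Wolf for ergodic sources," *IEEE Trans. Inf. Theory*, vol. 21, 1975.

[4] P. Elias, "Coding for noisy channels," *IRE Convention Record*, 1955.

[5] I. Csiszár, "Linear codes for sources and source networks: Error exponents, universal coding," *IEEE Trans. Inf. Theory*, vol. 28, 1982.

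[6] G. Como and F. Fagnani, "The capacity of finite Abelian group codes over symmetric memoryless channels," *IEEE Trans. Inf. Theory*, vol. 55, 2009.

[7] D. Krithivasan and S. S. Pradhan, "Distributed source coding using Abelian group codes," arXiv:0808.2659, 2008.

[8] A. G. Sahebi and S. S. Pradhan, "Abelian group codes for source coding and channel coding," arXiv:1305.1598, 2013.

[9] S. Huang and M. Skoglund, "On existence of optimal linear encoders over non-field rings for data compression with application to computing," *Proc. IEEE ITW*, 2013.

[10] S. Huang and M. Skoglund, "On linear coding over finite rings and applications to computing," *Entropy*, vol. 19, 2017.

[11] S. Huang and M. Skoglund, "Supremus typicality," *Proc. IEEE ISIT*, 2014. See also S. Huang, *Linear Coding, Applications and Supremus Typicality*, Ph.D. thesis, KTH, 2015.

[12] A. Bristiel and P. Caputo, "Entropy inequalities for random walks and permutations," *Ann. Inst. H. Poincaré Probab. Statist.*, vol. 60, 2024; arXiv:2109.06009.

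[13] A. A. Nechaev, "Finite principal ideal rings," *Math. USSR-Sbornik*, vol. 20, pp. 364–382, 1973.

[14] E. Şaşoğlu, E. Telatar and E. Arıkan, "Polarization for arbitrary discrete memoryless channels," *Proc. IEEE ITW*, 2009.

[15] T. Honold and I. Landjev, "Linear codes over finite chain rings," *Electron. J. Combin.*, vol. 7, 2000.

[16] J. Edmonds, "Submodular functions, matroids, and certain polyhedra," in *Combinatorial Structures and Their Applications*, 1970.

[17] J. Körner and K. Marton, "How to encode the modulo-two sum of binary sources," *IEEE Trans. Inf. Theory*, vol. 25, 1979.

[18] G. Harder and M. S. Narasimhan, "On the cohomology groups of moduli spaces of vector bundles on curves," *Math. Ann.*, vol. 212, 1975.

[19] P. Delsarte, "Bilinear forms over a finite field, with applications to coding theory," *J. Combin. Theory Ser. A*, vol. 25, 1978.

[20] E. M. Gabidulin, "Theory of codes with maximum rank distance," *Probl. Inf. Transm.*, vol. 21, 1985.
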